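# Observer Limits for Networked Linear Systems with Undamped Fast Dynamics: Resonances, Packet Size and Noise Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for linear two-time-scale plants with an invertible fast matrix, with error bounds uniform in the small parameter $\epsilon$. Either every observer needs a fast maximum allowable transmission interval (MATI) of order $\epsilon$, or a constant MATI suffices, and a resonance test decides which. For stable, possibly undamped, fast dynamics we compute the optimal noise gain at MATI $\epsilon T$ as $\epsilon\to0$. Suppose there are $d$ lossless fast modes, the reduced model is detectable from the slow output, and packets carry $m$ measurements, $2\le m<2d$. For almost all frequencies and output matrices, the optimal gain is then $T^{2+o(1)}$ if $m=2$ and $T^{1/\lfloor m/2\rfloor+o(1)}$ if $m\ge3$. One impulsive observer attains these orders.

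**Keywords:** Networked control systems, observer design, singularly perturbed systems, fundamental limits, Diophantine approximation

## 1. Introduction

In a singularly perturbed networked control system (SPNCS), slow and fast signals are usually sent at different rates. Combining singular perturbations with the emulation analysis of Carnevale et al. (2007) gives a slow MATI of order one and a fast MATI of order $\epsilon$ (Heijmans et al., 2018; Wang et al., 2025b). Wang and Fridman (2026) use separate sampling intervals for parabolic plants. An exponentially stable fast subsystem needs no fast transmissions (Abdelrahim et al., 2015; Wang et al., 2025b).

Our starting point is the observer of Wang et al. (2025a). For a fast MATI $\epsilon T$, with $T$ below a bound computed from linear matrix inequalities (LMIs), they obtain a derivative-input-to-state stability (DISS) estimate. They also remark that larger MATI estimates tend to cost larger ultimate bounds. Their conditions are sufficient and concern one architecture, so two questions remain. Which plants need a fast channel at all? What is the tradeoff between MATI and noise gain when every observer is allowed?

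Both questions are delicate for undamped fast modes, such as those of elastic structures and LC networks. These modes do not grow between transmissions, but the network can choose instants at which they nearly cancel in the output.

Loss of observability under periodic sampling is classical (Kalman et al., 1963). Wang et al. (2011) give sample counts that preserve observability under irregular sampling, and Jungers et al. (2018) decide observability under constrained data losses. Baranowski (2026) counts the freely chosen samples needed for optimal accuracy. The closest analogues of our criterion come from Kalman filtering with random losses, namely the non-degeneracy condition of Mo and Sinopoli (2012) and the eigenvalue cycles of Park and Sahai (2011). To our knowledge, none of these works determines the optimal noise gain over all schedules with a given MATI.

This paper makes two contributions. First, we answer the first question for every linear plant with an invertible fast matrix (Theorem 2). No MATI of intermediate order, such as $\sqrt\epsilon$, is ever the limit. The criterion depends on integer relations among the fast frequencies, and no finite system of LMIs can express it. It follows from an exact formula for the optimal gain, valid when the fast dynamics are stable in the sense of Lyapunov (Theorem 1).

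Second, we solve the tradeoff for lossless fast modes when the reduced model is detectable from the slow output (Theorem 3). For almost all frequencies and output matrices, the optimal gain behaves as follows.

| Packet size | Optimal noise gain at fast MATI $\epsilon T$ |
|---|---|
| $m=1$ | infinite for large $T$ |
| $m=2<2d$ | $T^{2+o(1)}$ |
| $3\le m<2d$ | $T^{1/\lfloor m/2\rfloor+o(1)}$ |
| $m\ge2d$ | bounded |

Thus two measurements per packet remove every upper limit on $T$, however many modes there are. An observer of the same order as the plant attains these rates. In these statements $\epsilon\to0$ is taken before $T\to\infty$.

**Notation:** The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We set $\|v\|_t=\sup_{s\le t}\max\{|v_1(s)|,|v_2(s)|\}$ and $\|\dot u\|_t=\operatorname{ess\,sup}_{s\le t}|\dot u(s)|$. The letter $c$ denotes positive constants, independent of $\epsilon$ and $T$, that may change from line to line. We write $f\asymp g$ if $g/c\le f\le cg$. Haar measures have total mass one, and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$.

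## 2. Problem setting

### 2.1 Plant and observer

We use the plant of Wang et al. (2025a),

$$
\begin{aligned}
\dot x&=A_{11}x+A_{12}z+B_1u, & \tilde y_s&=C_{1s}x+v_1,\\
\epsilon\dot z&=A_{21}x+A_{22}z+B_2u, & \tilde y_f&=C_{2s}x+C_{2f}z+v_2\in\mathbb R^m .
\end{aligned}\tag{1}
$$

The matrix $A_{22}$ is invertible, and $u$ is absolutely continuous. With $\xi=(x,z)$, we abbreviate (1) as $\dot\xi=A_\epsilon\xi+B_\epsilon u$, $\tilde y_s=C_s\xi+v_1$, $\tilde y_f=C_f\xi+v_2$.

An *observer* is any rule that computes $\hat\xi(t)$ from an initial guess $\hat\xi_0$ and the time-stamped packets received during $[0,t]$. It knows the model and $\epsilon$. It may be nonlinear and have unlimited memory.

### 2.2 Network

The signals $\tilde y_s$, $\tilde y_f$ and $u$ are transmitted at the instants of locally finite sets $\mathcal T^s,\mathcal T^f,\mathcal T^u\subset[0,\infty)$, with $0\in\mathcal T^u$. A fast packet contains all $m$ components of $\tilde y_f$. The last received input is denoted by $\hat u$.

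A schedule is *admissible* for the MATIs $\tau^s,\tau^f>0$ if every closed subinterval of $[0,\infty)$ of length $\tau^s$ meets both $\mathcal T^s$ and $\mathcal T^u$, and every one of length $\tau^f$ meets $\mathcal T^f$. The objective is the DISS estimate

$$
|\hat\xi(t)-\xi(t)|_\infty\le \kappa e^{-at}|\hat\xi_0-\xi(0)|_\infty+\gamma\|v\|_t+\gamma_u\|\dot u\|_t,\qquad t\ge0. \tag{2}
$$

**Definition 1.** The MATIs $\tau^s(\epsilon),\tau^f(\epsilon)$ *support the gain* $\gamma<\infty$ if there are $\kappa,a,\gamma_u,\epsilon^*>0$ with the following property. For each $\epsilon\in(0,\epsilon^*]$, some observer satisfies (2) for all initial conditions, inputs, noises and admissible schedules.

For $0<T<\infty$, let $\Gamma(T)$ be the infimum of the gains supported by $\tau^f=\epsilon T$ together with some constant $\tau^s$. Let $\Gamma(\infty)$ be the infimum of the gains supported by some pair of constant MATIs. We set $\inf\emptyset=\infty$.

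## 3. An averaged model for the SPNCS

### 3.1 Change of coordinates

Write $A_\epsilon=F/\epsilon+N$, where

$$
F=\begin{bmatrix}0&0\\A_{21}&A_{22}\end{bmatrix},\qquad N=\begin{bmatrix}A_{11}&A_{12}\\0&0\end{bmatrix}.
$$

**Assumption 1.** $\sup_{s\ge0}\|e^{A_{22}s}\|<\infty$.

We impose this assumption throughout Section 3. The matrix $F$ is similar to $\operatorname{diag}(0,A_{22})$, so the state space splits as $E_0\oplus E_c\oplus E^-$. Here $E_0=\ker F$, the space $E_c$ carries the nonzero imaginary eigenvalues of $F$, and $E^-$ is its stable subspace. Note that $E_c\oplus E^-=\{x=0\}\subset\ker C_s$.

Let $E=E_0\oplus E_c$, let $\Pi$ be the projection onto $E$ along $E^-$, and let $\Omega=F|_E$. The closure

$$
G=\overline{\{e^{\Omega s}:s\in\mathbb R\}}
$$

is a compact torus, determined by the integer relations among the fast frequencies. The arcs $\{e^{\Omega s}:s_0\le s\le s_0+R\}$ equidistribute in $G$ as $R\to\infty$, uniformly in $s_0$. Define the operator on $E$

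$$
\bar A=\int_G g^{-1}\Pi Ng\,dg .
$$

It commutes with $G$. On $E_0$, in the coordinate $x$, it is the usual reduced matrix $A_0=A_{11}-A_{12}A_{22}^{-1}A_{21}$. Put $\bar N=\bar A\Pi+(I-\Pi)N(I-\Pi)$.

The next lemma is a form of first-order averaging (Sanders et al., 2007).

**Lemma 1.** There is a matrix $S$ such that

$$
(I+\epsilon S)^{-1}A_\epsilon(I+\epsilon S)=F/\epsilon+\bar N+O(\epsilon). \tag{3}
$$

For each $H>0$, uniformly in $t\in[0,H]$,

$$
e^{A_\epsilon t}=e^{\Omega t/\epsilon}e^{\bar At}\Pi+e^{Ft/\epsilon}(I-\Pi)+O(\epsilon). \tag{4}
$$

If $\tau^s\le1$, $0\le t-t_0\le H$ and $\epsilon$ is small, then

$$
\chi(t):=\int_{t_0}^te^{A_\epsilon(t-s)}B_\epsilon(\hat u-u)(s)\,ds\quad\text{satisfies}\quad|\chi(t)|\le c_H\|\dot u\|_t, \tag{5}
$$

with $c_H$ independent of $\epsilon$.

**Proof:** See Appendix A.

### 3.2 Boundary-layer system and reduced system

By (4), the boundary layer rotates along an orbit of $G$ instead of settling at a point. The reduced system $\dot w=\bar Aw$ moves this orbit on the slow time scale. For $w\in E$ and $T\in(0,\infty]$, define

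$$
\begin{aligned}
f_T(w)&=\inf_{0\le s<T}|C_fe^{\Omega s}w|,\\
\psi_T(w)&=\max\Big\{|C_sw|,\ \max_{g\in G}f_T(gw)\Big\},\\
\rho_T(w)&=\sup_{t\le0}\psi_T(e^{\bar At}w).
\end{aligned}\tag{6}
$$

The number $f_T(w)$ is the smallest sample that the network can select in one fast interval. Hence $\psi_T(w)$ is the noise level that conceals the orbit $Gw$, and $\rho_T(w)$ is the level that conceals its whole slow past.

The function $\psi_T$ is Lipschitz, $G$-invariant and absolutely homogeneous. As $T'\uparrow T$, it is the limit of $\psi_{T'}$, uniformly on bounded sets. This includes $T=\infty$, for which $f_\infty(w)=\min_{g\in G}|C_fgw|$. The zero set of $\psi_\infty$ is the closed cone

$$
\mathcal K=\{w\in E:\ C_sw=0,\ \ C_fgw=0\text{ for some }g\in G\}.
$$

Let $E^+$ be the spectral subspace of $\bar A$ for the closed right half-plane. Let $V_\sigma$ be the span of the real and imaginary parts of the eigenvectors of $\bar A$ whose eigenvalues have real part $\sigma$.

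## 4. Stability analysis

### 4.1 The optimal gain and the need for a fast channel

**Theorem 1.** Under Assumption 1, for every $T\in(0,\infty]$,

$$
\Gamma(T)=\sup\{|w|_\infty:\ w\in E^+,\ \rho_T(w)\le1\}. \tag{7}
$$

Every larger gain is achieved by a linear moving-horizon observer.

**Proof:** See Appendix A.

The next result does not presuppose Assumption 1.

**Theorem 2.** For every plant (1), the following statements are equivalent.

1. Some MATIs with $\limsup_{\epsilon\to0}\tau^f(\epsilon)/\epsilon=\infty$ support a finite gain.
2. Some MATIs independent of $\epsilon$ support a finite gain.
3. Assumption 1 holds, and there are no $\sigma\ge0$ and $w\in V_\sigma\setminus\{0\}$ such that $e^{\bar At}w\in\mathcal K$ for all $t\in\mathbb R$.

In particular, if statement 3 fails, every observer needs $\tau^f=O(\epsilon)$ to satisfy (2) uniformly in $\epsilon$.

**Proof:** See Appendix B.

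Without resonances, statement 3 becomes a rank test.

**Assumption 2.** Assumption 1 holds and $(A_0,C_{1s})$ is detectable. The imaginary eigenvalues $\pm i\omega_1,\dots,\pm i\omega_d$ of $A_{22}$, with $d\ge1$ and $\omega_k>0$, are simple. The numbers $\omega_k$ are rationally independent.

Under this assumption we identify $E_c$ with $\mathbb C^d$, with Euclidean norm $\|\cdot\|$, so that $G$ acts by

$$
g_\theta w=(e^{i\theta_1}w_1,\dots,e^{i\theta_d}w_d),\qquad\theta\in\mathbb T^d,
$$

and $e^{\Omega s}=g_{s\omega}$. The operator $\bar A$ multiplies $w_k$ by

$$
\mu_k=\frac{\ell_kA_{21}A_{12}r_k}{i\omega_k}, \tag{8}
$$

where $\ell_k,r_k$ are left and right eigenvectors of $A_{22}$ for $i\omega_k$ with $\ell_kr_k=1$. Indeed, the corresponding eigenvectors of $F$ are $(\ell_kA_{21}/(i\omega_k),\ell_k)$ and $(0,r_k)$.

We write $C=C_f|_{E_c}$ as $Cw=\sum_kC_kw_k$, with real-linear maps $C_k:\mathbb C\to\mathbb R^m$. For $J\subset\{1,\dots,d\}$, the restriction of $C$ to $\mathbb C^J$ is $C_J$.

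**Corollary 1.** Under Assumption 2, constant MATIs support a finite gain if and only if, for each $\sigma\ge0$, the map $C_J$ is injective for $J=\{k:\operatorname{Re}\mu_k=\sigma\}$.

**Proof:** See Appendix B.

### 4.2 Lossless fast modes

**Assumption 3.** $\operatorname{Re}\mu_k=0$ for all $k$.

We call such modes *lossless*. By (8), the assumption holds if $A_{21}A_{12}=0$. It also holds, for any $A_{11}$, when a conservative fast subsystem is attached through a power-preserving coupling, that is, $A_{22}^\top=-A_{22}$ and $A_{21}=-A_{12}^\top$.

Choose $L_s$ with range in $E_0$ such that $\bar A-L_sC_s$ is Hurwitz on $E_0$. Let $L_f=C^*:\mathbb R^m\to E_c$ be the real adjoint of $C$. Consider the observer

$$
\begin{aligned}
\dot{\hat\xi}&=A_\epsilon\hat\xi+B_\epsilon\hat u &&\text{between transmissions},\\
\hat\xi^+&=\hat\xi+\Delta\,L_\star(\tilde y_\star-C_\star\hat\xi)&&\text{at }t\in\mathcal T^\star,\ \star\in\{s,f\}.
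\end{aligned}\tag{9}
$$

Here $\Delta$ is the time since the previous transmission on the same channel, or since $t=0$ for the first one. Simultaneous updates are applied in either order. This is an impulsive observer, as in Ferrante et al. (2016), with a least-mean-squares fast correction. It does not depend on $T$.

For $|J|\ge2$, define the lowest order of a near-resonance among the modes in $J$ by

$$
\Psi_J(T)=\min\{|q|:\ q\in\mathbb Z^J\setminus\{0\},\ |q\cdot\omega_J|\le1/T\}.
$$

The vector $\omega_J$ is *badly approximable* if $|q\cdot\omega_J|\ge|q|^{1-|J|}/c$ for all integer $q\ne0$. We can now state the main result.

**Theorem 3.** Let Assumptions 2 and 3 hold and let $2\le m<2d$. Put

$$
\alpha_2=2,\qquad\alpha_m=\frac1{\lfloor m/2\rfloor}\quad(m\ge3).
$$

For Lebesgue-almost every $C_{2f}$, the following statements hold.

1. There are $c,\tau^s>0$ such that, for every $T\ge1$, the observer (9) satisfies (2) with $\tau^f=\epsilon T$ and $\gamma=cT^{\alpha_m}$, uniformly in small $\epsilon$. Hence $\Gamma(T)\le cT^{\alpha_m}$.
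2. If $\omega$ lies outside a fixed null set of $\mathbb R^d$, then $\Gamma(T)=T^{\alpha_m+o(1)}$ as $T\to\infty$.
3. If $\omega_J$ is badly approximable for some $J$ with $|J|=\lfloor m/2\rfloor+1$, then $\Gamma(T)\asymp T^{\alpha_m}$ for large $T$.

The constants $\kappa,a,\gamma_u,\epsilon^*$ may depend on $T$.

The remaining packet sizes and the exceptional output matrices are covered by the next theorem. Let $j$ be the least size of a set $J$ with $\ker C_J\ne\{0\}$, and let $j=\infty$ if $C$ is injective. This is a block version of the spark of Donoho and Elad (2003). The *ellipse* of mode $k$ is the image of the unit circle under $C_k$.

**Theorem 4.** Under Assumptions 2 and 3, every $C_{2f}$ falls into one of the following cases.

1. If $j=\infty$, then $\Gamma$ is bounded on $(0,\infty]$.
2. If $j=1$, or if the ellipses of two modes are scalar multiples of each other, then $\Gamma(T)=\infty$ for large $T$.
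3. Otherwise $\Gamma(T)$ is finite for all finite $T$ and tends to infinity. For $T\ge1$ and any $J$ with $\ker C_J\ne\{0\}$,

$$
\frac1c\Psi_J(T/c)\le\Gamma(T)\le\begin{cases}cT^2,&j=2,\\ cT^{1/(j-2)},&j\ge3.\end{cases}
$$

Case 1 holds for almost every $C_{2f}$ when $m\ge2d$, and case 2 always holds when $m=1$.

**Proof of Theorems 3 and 4:** See Appendix C.

**Remark 1.** Holding the innovation, as in Wang et al. (2025a), imposes a limit on $T$ that (9) avoids. If a constant signal is injected into the boundary layer during a whole number of periods $2\pi/\omega_k$, the $k$th modal error returns to its previous value. That boundary-layer system is therefore not asymptotically stable for all schedules once $T\ge2\pi/\max_k\omega_k$, whatever the gain and the packet size.

**Remark 2.** The lower bounds do not rely on closely spaced packets. If fast intervals must also be at least $\tau^f/2$, the converse in Appendix A, with $T'=T/2$, still bounds the gain from below by $\Gamma(T/2)$. It allows any slow schedule. Theorem 2 and all exponents above are unchanged.

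## 5. Illustrative example

Consider a plant with two fast oscillators and a parameter $\varpi>1$:

$$
\dot x=z_1+u,\qquad
\begin{aligned}\epsilon\dot z_1&=-z_2-x,&\epsilon\dot z_3&=-\varpi z_4,\\ \epsilon\dot z_2&=z_1,&\epsilon\dot z_4&=\varpi z_3.\end{aligned}
$$

The outputs are $\tilde y_s=x+v_1$ and $\tilde y_f=(z_1+z_3,\ z_2,\ z_4)+v_2$. On $E_c$ we use $w_1=z_1+iz_2$ and $w_2=z_3+iz_4$. Then

$$
\omega=(1,\varpi),\qquad(\mu_1,\mu_2)=(i/2,0),\qquad A_0=0,\qquad\ker C=\mathbb R\,(1,-1).
$$

**Irrational $\varpi$.** By Corollary 1, every observer needs $\tau^f=O(\epsilon)$.

**Rational $\varpi=p/p'$.** Every $w\in\mathcal K$ lies in $E_c$ and satisfies $|w_1|=|w_2|$ and $w_1^p\bar w_2^{\,p'}\in\mathbb R$. Along the reduced flow, this product rotates at rate $p/2$. No nonzero trajectory stays in $\mathcal K$, so a constant MATI suffices by Theorem 2.

Thus the fast channel can be dispensed with exactly when $\varpi$ is rational. By the Tarski–Seidenberg theorem, a finite system of LMIs with coefficients polynomial in the plant data is feasible on a finite union of points and intervals of $\varpi$. No such system is equivalent to statement 2 of Theorem 2.

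For irrational $\varpi$ we can describe the whole tradeoff. With $\Psi=\Psi_{\{1,2\}}$ and $T\ge1$,

$$
\Psi(T/c)/c\le\Gamma(T)\le c\,\Psi(T). \tag{10}
$$

The lower bound is in Theorem 4. For the upper bound, fix a unit $w$ and let $q$ attain $\Psi(T)$. The inequality $|Cg_\theta w|\le\delta$ confines $\theta$ to two balls of radius $c\delta$. Hence $f_T(g_\theta w)\le\delta$ confines $q\cdot\theta$ to two arcs of length $1+c\delta|q|$. This set of $\theta$ has measure at most $1/2$ when $c\delta|q|=1/2$, and Lemma 2 in Appendix C gives (10).

For $\varpi=\sqrt2$, (10) gives $\Gamma(T)\asymp T$. For a Liouville number, it gives $\liminf_{T\to\infty}\log\Gamma(T)/\log T=0$. The same argument applies to any $C$ of rank three whose kernel involves both modes. An arithmetic hypothesis is therefore needed in statement 2 of Theorem 3.

## 6. Conclusion

For linear two-time-scale plants with an invertible fast matrix, we have characterized when uniform estimation requires a MATI of order $\epsilon$. For Lyapunov-stable fast dynamics, we have found the optimal noise gain at MATI $\epsilon T$. For typical lossless plants with $2\le m<2d$, its growth exponent depends only on the packet size. The exact exponent for every output matrix, and the gain when $T$ grows with $1/\epsilon$, are not determined here.

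## Appendix A. Proofs of Lemma 1 and Theorem 1

In the appendices, constants in $O(\epsilon)$ may depend on previously fixed quantities, such as $H$ and $T$, but not on the schedule.

**Proof of Lemma 1:** Equation (3) holds if $FS-SF=\bar N-N$. We solve this equation blockwise on $E\oplus E^-$. The off-diagonal blocks are Sylvester equations with disjoint spectra. On the $E^-$ block, the right-hand side is zero. On the $E$ block, the map $X\mapsto\Omega X-X\Omega$ is semisimple, and averaging over $G$ projects onto its kernel along its range. Thus $\bar A-\Pi N|_E$ lies in its range.

There is a norm in which $e^{Fs}$ is nonexpansive for $s\ge0$. The exponentials of both sides of (3) are therefore bounded on $[0,H]$, uniformly in $\epsilon$. By variation of constants, dropping the remainder in (3) changes them by $O(\epsilon)$. The exponential of $F/\epsilon+\bar N$ is $e^{\Omega t/\epsilon}e^{\bar At}$ on $E$. On $E^-$ it is $e^{Ft/\epsilon}+O(te^{-t/(c\epsilon)})$. This proves (4).

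For (5), write $B_\epsilon=A_\epsilon D+B'$, with $D=(0,A_{22}^{-1}B_2)$ and $B'=(B_1-A_{12}A_{22}^{-1}B_2,0)$. On $[t_0,t]$, the signal $\hat u-u$ is bounded by $\|\dot u\|_t$ and has variation at most $(2H+1)\|\dot u\|_t$. Integrating the term containing $A_\epsilon D$ by parts gives (5). ∎

We turn to Theorem 1. Denote the right-hand side of (7) by $\Gamma_0(T)$. Let $c_0=\max_{g\in G}\|g\Pi\|$, in the operator norm induced by $|\cdot|_\infty$.

**Converse:** We prove a slightly stronger statement:

$$
\text{if MATIs with }\limsup_{\epsilon\to0}\tau^f(\epsilon)/\epsilon\ge T\text{ support }\gamma,\text{ then }\gamma\ge\Gamma_0(T). \tag{A.1}
$$

Fix $w\in E^+$ with $\rho_T(w)\le1$, a horizon $H$, and $T'<T$. Let $\epsilon\to0$ along a sequence with $\tau^f>\epsilon T'$. Take $u=0$, $\hat\xi_0=0$ and $\xi(0)=e^{-\Omega H/\epsilon}e^{-\bar AH}w$. By (4),

$$
\xi(t)=e^{\Omega(t-H)/\epsilon}e^{\bar A(t-H)}w+O(\epsilon),\qquad0\le t\le H.
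$$

Put $Y=\max_{-H\le t\le0}\psi_{T'}(e^{\bar At}w)$. Since $C_sg=C_s$ on $E$ for $g\in G$, we have $|C_s\xi|\le Y+O(\epsilon)$ on $[0,H]$. By (6), every subinterval of length $\epsilon T'$ contains an instant at which $|C_f\xi|\le Y+O(\epsilon)$.

Set $t_0=0$. While $t_l+\tau^f\le H$, choose such an instant

$$
t_{l+1}\in[t_l+\tau^f-\epsilon T',\ t_l+\tau^f].
$$

Afterwards put $t_{l+1}=t_l+\tau^f$. The set $\mathcal T^f=\{t_1,t_2,\dots\}$ is admissible. Take any admissible slow schedule.

A noise with $\|v\|_H\le Y+O(\epsilon)$ makes all packets received in $[0,H]$ zero. The zero solution without noise produces the same packets, so (2) forces $\hat\xi(H)=0$. Applying (2) to our solution and letting $\epsilon\to0$ gives

$$
|w|_\infty\le\kappa c_0e^{-aH}|e^{-\bar AH}w|_\infty+\gamma Y.
$$

Let $T'\uparrow T$ and then $H\to\infty$. Since $w\in E^+$, the vector $e^{-\bar AH}w$ grows at most polynomially. Hence $|w|_\infty\le\gamma$, which proves (A.1).

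**Reduced system:** For the opposite inequality, let $\Gamma_0(T)<\gamma<\infty$ and $\delta\in(0,1)$. We claim that there is $H$ such that, for all $w\in E$,

$$
|w|_\infty\le\frac{\delta}{2c_0}|e^{-\bar AH}w|_\infty+\gamma\max_{-H\le t\le0}\psi_T(e^{\bar At}w). \tag{A.2}
$$

Otherwise (A.2) fails for $H=n$ and vectors $w_n$ with $|w_n|_\infty=1$, for $n=1,2,\dots$. The vectors $e^{-\bar An}w_n$ are then bounded, so the component of $w_n$ in the stable subspace of $\bar A$ tends to zero. A limit point $w$ lies in $E^+$ and satisfies $|w|_\infty=1$ and $\rho_T(w)\le1/\gamma$. This contradicts $\Gamma_0(T)<\gamma$.

**Overall SPNCS:** Fix this $H$. Let $\tau^f=\epsilon T$ if $T<\infty$, and $\tau^f=\tau^s$ otherwise. For a window of length $H$, let $\mathcal Y\xi_0$ be the list of noise-free output samples of the unforced solution that starts from $\xi_0$ at the beginning of the window. Let $|\cdot|_{\max}$ be the largest norm of a sample in a list. We claim that, for sufficiently small $\epsilon$ and $\tau^s$, every admissible schedule and every window satisfy

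$$
|e^{A_\epsilon H}\xi_0|_\infty\le\delta|\xi_0|_\infty+\gamma|\mathcal Y\xi_0|_{\max}\quad\text{for all }\xi_0. \tag{A.3}
$$

Suppose that (A.3) fails along $\epsilon_n\to0$ and $\tau^s_n\to0$. Shift the window to $[-H,0]$ and normalize the offending solutions so that $|\xi_n(-H)|_\infty=1$. Along a subsequence, their largest samples converge in norm to a number $Y$, and

$$
e^{\Omega H/\epsilon_n}e^{\bar AH}\Pi\xi_n(-H)\to w,\qquad|e^{-\bar AH}w|_\infty\le c_0.
$$

By (4), $\xi_n(t)=e^{\Omega t/\epsilon_n}e^{\bar At}w+o(1)$, uniformly on compact subsets of $(-H,0]$. In particular, $|w|_\infty\ge\delta+\gamma Y$.

Fix $t\in(-H,0)$. Slow transmission instants converge to $t$, so $|C_se^{\bar At}w|\le Y$. For the fast channel there are two cases.

- If $T=\infty$, fast transmission instants also converge to $t$. Hence $\min_{g\in G}|C_fge^{\bar At}w|\le Y$.
- If $T<\infty$, take any $g\in G$. By equidistribution, there are $t_n\to t$ with $e^{\Omega t_n/\epsilon_n}\to g$. The interval $[t_n,t_n+\epsilon_nT]$ contains a fast transmission. Hence $f_T(ge^{\bar At}w)\le Y$.

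In both cases $\psi_T(e^{\bar At}w)\le Y$, and by continuity this holds on $[-H,0]$. Now (A.2) gives $|w|_\infty\le\delta/2+\gamma Y$, a contradiction.

**Observer:** We use the Hahn–Banach argument of optimal recovery (Micchelli and Rivlin, 1977). By (A.3), each coordinate of $e^{A_\epsilon H}\xi_0$ is a linear functional of $(\xi_0,\mathcal Y\xi_0)$ of norm at most one, for the norm $\delta|\xi_0|_\infty+\gamma|y|_{\max}$. Extending these functionals gives matrices $P$ and $Q$ with

$$
e^{A_\epsilon H}=P+Q\mathcal Y,\qquad|P\xi_0|_\infty\le\delta|\xi_0|_\infty,\qquad|Qy|_\infty\le\gamma|y|_{\max}.
$$

They depend only on $\epsilon$ and the transmission instants in the window.

For $t<H$, define $\hat\xi(t)$ by simulating the plant from $\hat\xi_0$ with input $\hat u$. For $t\ge H$, simulate it on $[t-H,t]$ from $\hat\xi(t-H)$. Then add to the final state $Q$ times the list of received minus simulated samples. By (5), the error $e=\hat\xi-\xi$ satisfies

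$$
|e(t)|_\infty\le\delta|e(t-H)|_\infty+\gamma\|v\|_t+c'\|\dot u\|_t\qquad(t\ge H),
$$

and $|e(t)|_\infty\le c'(|e(0)|_\infty+\|\dot u\|_t)$ for $t<H$, with $c'$ independent of $\epsilon$. Iteration gives (2) with gain $\gamma/(1-\delta)$. Since $\gamma>\Gamma_0(T)$ and $\delta$ were arbitrary, Theorem 1 follows. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

Statement 2 of Theorem 2 clearly implies statement 1.

**Statement 1 implies statement 3:** Fix $s>0$ and let $\epsilon\to0$ along a sequence with $\tau^f>\epsilon s$. Take $\xi(0)=(0,z)$, $\hat\xi_0=0$ and $u=0$, and place the first fast transmission at $\tau^f$. On $[0,\epsilon s]$ the slow output is $O(\epsilon)$, so a noise of that size cancels it. As in Appendix A, $\hat\xi(\epsilon s)=0$.

Since $\xi(\epsilon s)\to(0,e^{A_{22}s}z)$, the estimate (2) gives $|e^{A_{22}s}z|_\infty\le\kappa|z|_\infty$. This is Assumption 1. Now (A.1) gives $\Gamma_0(\infty)<\infty$. A vector $w$ of the kind excluded in statement 3 would lie in $E^+$ and have $\rho_\infty(w)=0$. By homogeneity, this would make $\Gamma_0(\infty)$ infinite.

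**Statement 3 implies statement 2:** Suppose that $\rho_\infty(w)=0$ for some $w\in E^+\setminus\{0\}$, so that $e^{\bar At}w\in\mathcal K$ for $t\le0$. Let $\sigma\ge0$ be the smallest real part of an exponent in $e^{\bar At}w$. Let $p$ be the highest power of $t$ that accompanies an exponent of this real part. As $t\to-\infty$,

$$
e^{\bar At}w=t^pe^{\sigma t}\big(R_tw^*+o(1)\big),\qquad R_t=e^{(\bar A-\sigma I)t}|_{V_\sigma},
$$

for some $w^*\in V_\sigma\setminus\{0\}$. The group $R_t$ is bounded, so each $R_tw^*$ is a limit of vectors $R_{t_n}w^*$ with $t_n\to-\infty$. The set $\mathcal K$ is closed and invariant under real scalars. Hence $e^{\bar At}w^*\in\mathcal K$ for all $t$, contrary to statement 3.

Thus $\rho_\infty$ is positive on the unit sphere of $E^+$. Being lower semicontinuous, it is bounded away from zero there. Theorem 1 gives $\Gamma(\infty)<\infty$. ∎

**Proof of Corollary 1:** Let $\sigma\ge0$ and $J=\{k:\operatorname{Re}\mu_k=\sigma\}$. Suppose that the trajectory of $w\in V_\sigma\setminus\{0\}$ stays in $\mathcal K$. Its $E_0$ component produces zero slow output, so that component vanishes by detectability. Hence $w\in\mathbb C^J$, and some $gw$ is a nonzero element of $\ker C_J$.

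Conversely, let $0\ne w\in\ker C_J$. Then $w\in V_\sigma$ and $e^{\bar At}w\in e^{\sigma t}Gw\subset\mathcal K$ for all $t$. Theorem 2 completes the proof. ∎

## Appendix C. Proofs of Theorems 3 and 4

Assumptions 2 and 3 hold throughout. We bound the gain of (9) by a mean value on the torus and estimate that mean through volumes. We then construct motions that conceal themselves at the matching noise level.

**The impulsive observer:** Define $\eta(T)\ge0$ by

$$
\eta(T)^2=\min_{w\in E_c,\ \|w\|=1}\int_{\mathbb T^d}f_T(g_\theta w)^2\,d\theta .
$$

**Lemma 2.** There are $c,\tau^s>0$ with the following property. For every $T\in[1,\infty)$ with $\eta(T)>0$, the observer (9) satisfies (2) with $\tau^f=\epsilon T$ and $\gamma=c/\eta(T)$, uniformly in small $\epsilon$.

**Proof:** Write $\eta=\eta(T)$. We first study the truncated error system

$$
\dot\zeta=(F/\epsilon+\bar N)\zeta,\qquad\zeta^+=\zeta-\Delta L_\star(C_\star\zeta-v_\star), \tag{C.1}
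$$

where $v_s=v_1$ and $v_f=v_2$, from an arbitrary initial time $t_0$. Decompose $\zeta=\zeta_0+\zeta_c+\zeta^-$.

The component $\zeta^-$ has no jumps and decays exponentially. The component $\zeta_0$ is affected only by slow transmissions. From one to the next, it is mapped to

$$
\big(I+\Delta(\bar A-L_sC_s)+O(\Delta^2)\big)\zeta_0+\Delta L_sv_1 .
$$

In a Lyapunov norm for $\bar A-L_sC_s$, this matrix has norm at most $1-\Delta/c$ once $\tau^s\le1$ is small. We fix such a $\tau^s$, independently of $T$, and obtain

$$
|\zeta_0(t)|+|\zeta^-(t)|\le ce^{-(t-t_0)/c}|\zeta(t_0)|+c\|v\|_t. \tag{C.2}
$$

The signal $n=C_f(\zeta_0+\zeta^-)-v_2$ obeys a bound of the same form.

By Assumption 3, flows preserve $\|\zeta_c\|$. At a fast transmission, $\zeta_c^+=\zeta_c-\Delta C^*(C\zeta_c+n)$. For $\epsilon T\|C\|^2\le1$, expanding the square gives the energy inequality of the least-mean-squares algorithm (Hassibi et al., 1996):

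$$
\|\zeta_c^+\|^2\le\|\zeta_c\|^2-\Delta|C\zeta_c|^2+\Delta|n|^2. \tag{C.3}
$$

By equidistribution and compactness of the unit sphere, there is $R\ge T$ such that

$$
\int_0^{R-T}f_T(e^{\Omega s}w)^2\,ds\ge\tfrac12R\eta^2\|w\|^2\qquad\text{for all }w\in E_c.
$$

Consider a block $(t',t'+\epsilon R]$. Let $w=\zeta_c(t')$, and let $\nu$ be the supremum of $|n|$ on the block. Throughout the block,

$$
\zeta_c(t)=e^{\Omega(t-t')/\epsilon}w+O(\epsilon)(\|w\|+\nu). \tag{C.4}
$$

Let $t_l$ be the fast transmission instants in the block. The intervals $(t_l-\Delta_l,t_l]$ cover $(t',t'+\epsilon(R-T)]$. Each has length at most $\epsilon T$, and their total length is at most $2\epsilon R$. If $t'+\epsilon s$ lies in the $l$th interval, then $|Ce^{\Omega(t_l-t')/\epsilon}w|\ge f_T(e^{\Omega s}w)$. Therefore

$$
\sum_l\Delta_l|C\zeta_c(t_l^-)|^2\ge\tfrac12\epsilon R\eta^2\|w\|^2-O(\epsilon^2)(\|w\|^2+\nu^2).
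$$

Summing (C.3) gives, for small $\epsilon$,

$$
\|\zeta_c(t'+\epsilon R)\|^2\le\big(1-\tfrac14\epsilon R\eta^2\big)\|w\|^2+3\epsilon R\nu^2 .
$$

We iterate this inequality and use (C.2), (C.4) and $\eta\le\|C\|$. The result is

$$
|\zeta(t)|\le\kappa'e^{-a'(t-t_0)}|\zeta(t_0)|+\frac c\eta\|v\|_t, \tag{C.5}
$$

where $\kappa',a'>0$ depend on $T$ but not on $\epsilon$.

Now consider the true error $e=\hat\xi-\xi$ on a window $[t_0,t_0+H]$, with $\chi$ as in (5). By (3), the variable $\zeta=(I+\epsilon S)^{-1}(e-\chi)$ obeys a perturbation of (C.1) with noise $v'_\star=v_\star-C_\star\chi$. The perturbation is $O(\epsilon)|\zeta|$ in the flow and $O(\epsilon\Delta)(|\zeta|+|v'_\star|)$ in each jump.

The numbers $\Delta$ in the window sum to at most $2H+2$. In a norm that makes $e^{Fs}$ nonexpansive, Gronwall's inequality shows that the perturbation changes the solution by $O(\epsilon)(|e(t_0)|+\|v'\|_t)$. Together with (5) and (C.5), this gives

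$$
|e(t)|\le\big(\kappa'e^{-a'(t-t_0)}+O(\epsilon)\big)|e(t_0)|+\Big(\frac c\eta+O(\epsilon)\Big)\|v\|_t+c_{H,T}\|\dot u\|_t .
$$

Choose $H$ with $\kappa'e^{-a'H}\le1/4$, and then take $\epsilon$ small. Iteration over windows proves (2). ∎

**Volume estimates:** Put $\mathcal S_\delta(w)=\{\theta\in\mathbb T^d:|Cg_\theta w|\le\delta\}$. We say that $C$ has *order* $\lambda$ if $\operatorname{vol}\mathcal S_\delta(w)\le c\delta^\lambda$ for all unit $w$ and all $\delta>0$.

**Lemma 3.** If $C$ has order $\lambda>1$, then $\eta(T)\ge T^{-1/(\lambda-1)}/c$ for $T\ge1$.

**Proof:** Let $\|w\|=1$ and $\delta\le1$. If $f_T(g_\theta w)\le\delta$, then rounding the minimizing time down to a multiple of $\delta$ shows that $\theta+l\delta\omega\in\mathcal S_{c\delta}(w)$ for some integer $l\in[0,T/\delta]$. Hence

$$
\operatorname{vol}\{\theta:f_T(g_\theta w)\le\delta\}\le cT\delta^{\lambda-1}.
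$$

Taking $c\ge1$, choose $\delta$ so that the right-hand side is $1/2$. Then $\eta(T)^2\ge\delta^2/2$. ∎

For $p\in\mathbb C^d$, put $a_k=C_kp_k$ and $b_k=C_k(ip_k)$, so that

$$
Cg_\theta p=\sum_k(a_k\cos\theta_k+b_k\sin\theta_k).
$$

The differential of this map at $\theta=0$ is $\mathcal D(p)=[b_1\ \cdots\ b_d]$.

**Lemma 4.**

1. If $\operatorname{rank}\mathcal D(p)\ge r$ for every nonzero $p\in\ker C$, then $C$ has order $r$.
2. If every $C_k$ is injective and no two ellipses are scalar multiples of each other, then $C$ has order $3/2$.
3. If $m\ge3$, then almost every $C$ has order $\lfloor m/2\rfloor+1$.

**Proof:** The product of the unit sphere and $\mathbb T^d$ is compact. After a translation in $\theta$, it therefore suffices to bound the volume for $\theta$ near $0$, uniformly for $w$ near a given unit vector $p$. If $Cp\ne0$, this part of $\mathcal S_\delta(w)$ is empty for small $\delta$. So assume $Cp=0$.

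*Statement 1.* Suitable $r$ components of $\theta\mapsto Cg_\theta w$, together with $d-r$ of the angles, form local coordinates. Their Jacobian is bounded away from zero, uniformly for $w$ near $p$. The volume is thus at most $c\delta^r$.

*Statement 2.* By the preceding argument, only the case $\operatorname{rank}\mathcal D(p)=1$ remains. Let $J$ be the support of $p$, so that $|J|\ge2$. For $k\in J$ we have $b_k=\beta_kb$, with a fixed $b\ne0$ and scalars $\beta_k\ne0$. Also $a_k\notin\mathbb Rb$, since $C_k$ is injective. Choose $b'\perp b$ such that $\lambda_k:=b'\cdot a_k\ne0$ for all $k\in J$, and define

$$
h_1(\theta)=b\cdot Cg_\theta w,\qquad h_2(\theta)=b'\cdot Cg_\theta w.
$$

At $w=p$ and $\theta=0$, the kernel of $dh_1$ is the hyperplane $\sum_J\beta_k\theta_k=0$. At the same point $dh_2=0$, and the Hessian of $h_2$ is $-\sum_J\lambda_k\theta_k^2$.

Suppose that this Hessian vanishes on the hyperplane. A quadratic form that vanishes on a hyperplane has rank at most two, so $|J|=2$, say $J=\{1,2\}$. Then $Cp=0$ gives $a_2=-a_1$ and $\lambda_2=-\lambda_1$. Evaluating the Hessian at $(\beta_2,-\beta_1)$ gives $b_2=\pm b_1$. The ellipses of the two modes are then multiples of each other, which is excluded.

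We may therefore choose local coordinates $(h_1,s_2,\dots,s_d)$ in which $|\partial^2h_2/\partial s_2^2|\ge1/c$ on a small box, uniformly for $w$ near $p$. On each line in the direction $s_2$, the set $\{|h_2|\le c\delta\}$ has length at most $c\sqrt\delta$. The constraint $|h_1|\le c\delta$ contributes a further factor $c\delta$.

*Statement 3.* Let $r=\lfloor m/2\rfloor$. Fix a support $J$ of size $s$. The unit vectors $p$ with this support form a semialgebraic set of dimension $2s-1$. For each such $p$, the linear map $C\mapsto(a_k,b_k)_{k\in J}$ is onto $(\mathbb R^m)^{2s}$. The conditions

$$
\sum_{k\in J}a_k=0,\qquad\operatorname{rank}[b_k]_{k\in J}\le r
$$

therefore define a set of maps $C$ of codimension $m+(m-r)\max\{s-r,0\}$.

Since $m\ge2r$ and $m-r\ge2$, this codimension is at least $2s$. The semialgebraic set of pairs $(p,C)$ satisfying these conditions thus has smaller dimension than the space of all $C$. Its projection to that space is a null set. There are finitely many supports, so statement 1 applies with $r+1$ for almost every $C$. ∎

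**Concealed motions:** For $w\in E_c$, Assumption 3 gives $w\in E^+$ and $e^{\bar At}w\in Gw$. Also $C_sw=0$. Theorem 1 therefore yields

$$
\Gamma(T)\ge\frac{|w|_\infty}{\max_\theta f_T(g_\theta w)}\qquad(0\ne w\in E_c). \tag{C.6}
$$

The following filling-time estimate is known (Berti et al., 2003). We derive it from Khinchin's flatness theorem (Kannan and Lovász, 1988). That theorem states that if a convex body $K\subset\mathbb R^J$ misses $2\pi\mathbb Z^J$, then some nonzero $q\in\mathbb Z^J$ satisfies $\max_Kq\cdot\theta-\min_Kq\cdot\theta\le c_J$, where $c_J$ depends only on $|J|$.

**Lemma 5.** Let $\delta=c_J/\Psi_J(T/c_J)$. For every $\theta\in\mathbb T^J$, there is $s\in[0,T]$ such that $\theta+s\omega_J$ is within distance $\delta$ of $0$.

**Proof:** Otherwise the body $\theta+[0,T]\omega_J+\{|\cdot|\le\delta\}$ misses the lattice. Some integer $q\ne0$ then satisfies $T|q\cdot\omega_J|+2\delta|q|\le c_J$. The bound on the first term gives $|q|\ge\Psi_J(T/c_J)$. The second term is then at least $2c_J$, a contradiction. ∎

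If $|J|\ge2$ and $p\in\ker C_J$ is a unit vector, then $|Cg_\theta p|\le c|\theta_J|$. Lemma 5 and (C.6) give

$$
\Gamma(T)\ge\Psi_J(T/c)/c. \tag{C.7}
$$

For $m=2$, the network can do better by making two ellipses tangent. Let $J=\{1,2\}$, with $C_1$ and $C_2$ invertible. Let $M=C_2^{-1}C_1$ have singular values $s_1\ge s_2$, and let $p_1$ be a right singular vector for $s_1$. Then

$$
M(ip_1)=\beta\,iMp_1,\qquad\beta=\pm s_2/s_1.
$$

Put $p=(p_1,-Mp_1)$ and $\vartheta=(1,\beta)$. We have $Cp=0$ and $\mathcal D(p)\vartheta=0$, so $|Cg_{s\vartheta}p|\le cs^2$.

Assume $s_2/s_1\ne\omega_2/\omega_1$, so that $\vartheta$ and $\omega_J$ are linearly independent. Given $\theta$, Lemma 5 provides $s\in[T/3,2T/3]$ such that, modulo $2\pi$,

$$
\theta_J+s\omega_J=s'\omega_J+s''\vartheta,\qquad|s'|+|s''|\le c/\Psi_J(T/c).
$$

For large $T$, the time $s-s'$ belongs to $[0,T]$. The output at that time has norm at most $c(s'')^2$. By (C.6),

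$$
\Gamma(T)\ge\Psi_J(T/c)^2/c. \tag{C.8}
$$

**Proof of Theorem 3:** The map $C_{2f}\mapsto C$ is linear and onto, so null sets of $C$ pull back to null sets of $C_{2f}$.

If $m\ge3$, almost every $C$ has order $\lfloor m/2\rfloor+1$. If $m=2$, then for almost every $C$ all $C_k$ are invertible, and for each pair of modes the ratio $s_2/s_1$ differs from $1$ and from the frequency ratios. Such a $C$ has order $3/2$, and (C.8) applies to every pair. Lemmas 2 and 3 prove statement 1.

Now take $|J|=\lfloor m/2\rfloor+1$, which is at most $d$. Since $2|J|>m$, the kernel of $C_J$ is nontrivial and (C.7) applies. If $\omega_J$ is badly approximable, then $\Psi_J(T)\ge T^{1/(|J|-1)}/c$. Statement 3 follows from (C.7) when $m\ge3$ and from (C.8) when $m=2$.

For any $\beta>0$, the inequality $|q\cdot\omega_J|\le|q|^{1-|J|-\beta}$ cuts out measure $O(|q|^{-|J|-\beta})$ from a bounded set of frequencies. These measures are summable over $q$. By the Borel–Cantelli lemma, $\Psi_J(T)\ge T^{1/(|J|-1)-o(1)}$ for almost every $\omega$. Statement 2 follows in the same way. ∎

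**Proof of Theorem 4:** By (7), $\Gamma$ is nondecreasing on $(0,\infty]$. Case 1 therefore follows from Corollary 1.

In case 2, suppose first that $C_k$ has rank at most one. The output of mode $k$ is then a fixed vector times a sinusoid, so it vanishes in every closed interval of length $\pi/\omega_k$.

Suppose instead that $C_1$ and $C_2$ are injective and have proportional ellipses. Then $C_2$ is $C_1$ composed with a multiple of a rotation or reflection. Some $w\ne0$ therefore satisfies

$$
Cg_\theta w=C_1(e^{i\theta_1}-e^{\pm i\theta_2}).
$$

Along the flow, this output vanishes in every closed interval of length $2\pi/|\omega_1\mp\omega_2|$. In both situations, (C.6) gives $\Gamma(T)=\infty$ for large $T$.

In case 3, the lower bound is (C.7), and it diverges by rational independence. Statement 2 of Lemma 4, with Lemmas 2 and 3, gives $\Gamma(T)\le cT^2$.

Finally, let $j\ge3$. Every nonzero $p\in\ker C$ has at least $j$ nonzero components. Any $j-1$ of the corresponding vectors $b_k$ are linearly independent, because $C_{J'}$ is injective when $|J'|=j-1$. Thus $C$ has order $j-1$ by statement 1 of Lemma 4. Lemmas 2 and 3 give $\Gamma(T)\le cT^{1/(j-2)}$. ∎
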